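# Finding a Walrasian equilibrium with small transfers is hard for three agents

Claude

*Autonomous unpublished manuscript*

We ask how much wealth must be redistributed before a Walrasian equilibrium becomes easy to compute, when markets must clear and agents must optimize exactly. We consider exchange economies with $n\ge3$ agents and explicitly given piecewise linear concave utilities that satisfy a boundary condition. For every fixed $\varepsilon<1$, it is PPAD-hard to keep all transfers below a fraction $\varepsilon$ of total wealth. If utilities are homothetic, or if endowments are equal, there is a sharp threshold: redistributing slightly more than a fraction $1-2/n$ of wealth suffices for a polynomial-time algorithm, and making do with slightly less is PPAD-hard. The lower bounds persist for utilities that are continuously differentiable and strictly monotonic on the interior of the orthant. Hence, unless PPAD $=$ FP, no polynomial-time Turing machine achieves the guarantee stated by Echenique and Wierman for a fixed number of agents.

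## 1. INTRODUCTION

The standard hardness results for Walrasian equilibrium use economies in which agents and goods are both numerous [Codenotti et al. 2006; Chen et al. 2009]. With a fixed number of agents the known results are more encouraging. There are polynomial-time algorithms for separable piecewise linear concave utilities [Devanur and Kannan 2008] and for Leontief utilities [Garg et al. 2017].

A far more general statement appears in [Echenique and Wierman 2012]. That paper calls prices and an allocation a *Walrasian $\varepsilon$-equilibrium* if markets clear, each bundle is optimal for what it costs, and each agent's expenditure is within $\varepsilon$ of her income. This is an exact equilibrium after small lump-sum transfers. Its main theorem asserts that, for well-behaved concave utilities and a fixed number of agents, one can be found in time polynomial in $1/\varepsilon$ and the number of goods. The paper closes by asking how many agents it takes for the problem to become hard.

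We show that, in the Turing model, three agents suffice. (The Lipschitz estimate behind the asserted theorem is incorrect; see Section 3.1.) Moreover, the failure is as large as it could be. When transfers are measured as fractions of total wealth, none can exceed $1$, and Theorem 2.1 says that guaranteeing any smaller constant is PPAD-hard.

Two classical restrictions on heterogeneity help, and we determine exactly how much (Theorem 2.2). For $n\ge3$, the table gives the threshold for the share of total wealth that a polynomial-time algorithm must be prepared to redistribute. The zero is due to [Eisenberg 1961], and the other entries are proved here.

| | equal endowments | arbitrary endowments |
|---|---|---|
| homothetic utilities | $0$ | $1-2/n$ |
| general utilities | $1-2/n$ | $1$ |

The algorithms behind the entries $1-2/n$ are optimal simultaneously for every symmetric norm of the transfer vector. In the homothetic case we also obtain an individual guarantee. With any number of agents divided into $K\ge2$ endowment classes, each agent can be assured essentially a fraction $2/K$ of her income, and no larger fraction is tractable (Theorem 5.2).

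The closest positive result is that of [Garg et al. 2022], who give an approximation scheme for non-separable piecewise linear utilities that is efficient for a fixed number of agents. It allows bundles to be approximately optimal, and so is consistent with our results. Constant-error hardness is known when market clearing is relaxed [Deligkas et al. 2024; arXiv:2612.38021] and, given PCP-for-PPAD, when optimality is relaxed [Deligkas et al. 2026]. Approximately equal budgets are studied for indivisible goods in [Othman et al. 2014]. All of these lower bounds use a growing number of agents. We know of no earlier tight bound on transfers.

Our proofs borrow several ideas. The starting problem, and the simulation of a circuit by a linear program with graded weights, come from [Mehta 2014]. Lemma 3.2 is a piecewise linear counterpart of the theorem of [Gao et al. 2024] that finding three nearby colors is hard in Sperner colorings of any dimension. Two-segment utilities were used to make Fisher markets hard in [Garg 2017]. Bisection along a path of convex programs is familiar from, for example, [Adsul et al. 2011]. The main new step is to build an economy that evaluates a circuit at *every* Pareto optimum at which at least two agents share the surplus. We need this because the algorithm chooses the transfers, and may impoverish any agent on whom a gadget relies.

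## 2. MAIN RESULTS

### 2.1. Basic notation

Let $\Delta_m$ be the closed probability simplex in $\mathbf R^m$, $e_k$ the $k$th unit vector, and $\mathbf 1$ the vector of ones. We write $t^+=\max(t,0)$, coordinatewise for vectors, and $w(I)=\sum_{i\in I}w_i$. For $a\ge0$, $|a|$ is the sum of its coordinates. A norm is *symmetric* if it is invariant under permutations of the coordinates. Numbers are encoded in binary, and $O(\cdot)$ hides only absolute constants.

### 2.2. Exchange economies

An economy has $l$ goods and $n$ agents. Agent $i$ has an endowment $\omega_i\in\mathbf R^l_+$ and a utility $u_i:\mathbf R^l_+\to\mathbf R_+$. The total endowment $\omega=\sum_i\omega_i$ is strictly positive. An *allocation* is a list of bundles $x_i\ge0$ with $\sum_ix_i=\omega$.

In a *PLC economy* the endowments are rational, and each utility is given by a list of rational pieces,
$$u_i(x)=\min_k\,(a_{ik}\cdot x+b_{ik}),\qquad a_{ik}\ge0,\quad a_{ik}\ne0,\quad b_{ik}\ge0 .$$
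We require that $u_i$ vanish on the boundary of $\mathbf R^l_+$. Since $u_i$ is positive in the interior, this gives the boundary condition of [Echenique and Wierman 2012]. We call the economy *homothetic* if all $b_{ik}=0$. It has *equal endowments* if $\omega_i=\omega/n$ for all $i$.

### 2.3. Equilibria with transfers

An *equilibrium with transfers* is a nonzero price vector $p\ge0$ and an allocation $x$ such that, for all $i$,
$$u_i(x')>u_i(x_i)\ \Rightarrow\ p\cdot x'>p\cdot x_i. \tag{1}$$
Its *expenditure shares*, *income shares* and *transfers* are
$$c_i=\frac{p\cdot x_i}{p\cdot\omega},\qquad y_i=\frac{p\cdot\omega_i}{p\cdot\omega},\qquad T=c-y.$$
It is a *Walrasian $\varepsilon$-equilibrium* if $\|T\|_\infty<\varepsilon$. The share of wealth it redistributes is $\frac12\|T\|_1$. Some normalization of prices is needed, since transfers could otherwise be shrunk by scaling $p$. Section 4 compares ours with that of Echenique and Wierman.

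In a PLC economy, (1) holds if and only if $x_i$ is a cheapest bundle of utility at least $u_i(x_i)$. The forward implication holds because adding a positive multiple of $\mathbf 1$ raises utility. For the converse, let $u_i(x')>u_i(x_i)$. Then $x'$ is strictly positive, and $u_i(tx')\ge u_i(x_i)$ for some $t<1$, so $p\cdot x'>tp\cdot x'\ge p\cdot x_i$.

In particular, the existence of quasiequilibria [Mas-Colell et al. 1995, Proposition 17.BB.2] gives an equilibrium with $T=0$. Rational Walrasian $\varepsilon$-equilibria of polynomial size also exist (Section 5.1).

### 2.4. Main results

THEOREM 2.1. *Fix $n\ge3$ and $0<\varepsilon<1$. Finding a Walrasian $\varepsilon$-equilibrium of a PLC economy with $n$ agents is PPAD-hard.*

Now let
$$t^*=\Big(\frac1n-\frac12,\ \frac1n-\frac12,\ \frac1n,\ \dots,\ \frac1n\Big)\in\mathbf R^n.$$
These are the transfers that equalize wealth when two agents each hold half of it.

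THEOREM 2.2. *Fix $n\ge3$, a rational $0<\delta<1$, and a symmetric norm. Consider either the homothetic PLC economies with $n$ agents, or the PLC economies with $n$ agents and equal endowments.*

(1) *An equilibrium with transfers satisfying $\|T\|\le(1+\delta)\|t^*\|$ can be found in polynomial time.*

(2) *Finding one with $\|T\|\le(1-\delta)\|t^*\|$ is PPAD-hard.*

*The algorithms do not depend on the norm. They run in time polynomial in $\log(1/\delta)$ and the size of the economy, even when $n$ is not fixed.*

The norm $\frac12\|\cdot\|_1$ gives the threshold $1-2/n$. For Walrasian $\varepsilon$-equilibria, the threshold is $1/3$ when $n=3$, and $1/2-1/n$ when $n\ge4$.

Section 3 proves Theorem 2.1, Section 4 extends the lower bounds to smooth utilities, and Section 5 proves Theorem 2.2.

## 3. A PROOF OF THEOREM 2.1

### 3.1. An overview of the reduction

Following [Negishi 1960], Echenique and Wierman maximize $\sum_i\lambda_iu_i(x_i)$ for each $\lambda$ in a grid, and use the multipliers as prices. Their Lemma 3.2 states that the resulting unnormalized transfers are $(n-1)$-Lipschitz in $\lambda$. Its proof bounds the size of the transfers, but not their variation.

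For a counterexample, give two agents the endowment $(\frac12,\frac12)$ and the utility $(x_1x_2)^{\theta/2}$, and let $\theta\uparrow1$. If $\lambda_1>\lambda_2$, the first agent's bundle tends to $\omega$ and her transfer tends to $\lambda_1/2>1/4$. If $\lambda_1<\lambda_2$, her transfer tends to a number below $-1/4$. So there is no uniform Lipschitz constant.

We exploit a more serious instability. When goods are nearly perfect complements, tiny differences in tastes determine which goods are scarce, and therefore who is rich. We use such differences to make supporting prices evaluate a circuit. Unless it reveals a fixed point, the circuit directs almost all spending to two agents and almost all income to other agents.

### 3.2. A circuit that selects two agents

We reduce from the following problem.

LEMMA 3.1 ([Mehta 2014]). *Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants and gates for addition, maximum, and multiplication by rational constants. Finding an exact fixed point of $F$ is PPAD-hard.*

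From now on, a *circuit* with input $w$ is a sequence of gates $z_k=L_k(w,z_1,\dots,z_{k-1})^+$, where the $L_k$ are rational linear forms. Its outputs are distinct gates. Such circuits can compute maxima and minima.

LEMMA 3.2. *Given $F$ and $n\ge3$, one can construct in polynomial time a circuit $g:\Delta_n\to\Delta_n$ with two properties.*

(a) *If $w_i=0$, then $g_i(w)=0$.*

(b) *From any rational $w$ for which $g(w)$ has at least three positive coordinates, a fixed point of $F$ can be computed in polynomial time.*

PROOF. For $a\in\Delta_3$, put $a'=(\min(2a_1,1),\min(2a_2,1))$. Let $G(a)\in\Delta_3$ be the point whose first two coordinates are $F(a')/2$. If $G(a)=a$, then $F(a')=a'$. Multiplying every additive constant by $|a|$ extends $G$ to a positively homogeneous map of $\mathbf R^3_+$ to itself, computed by a circuit, with $|G(a)|=|a|$.

Approximate fixed points can be rounded, as in [Etessami and Yannakakis 2010]. Fixing the weak signs of all the gate forms gives a polytope in $\Delta_3$ on which $G$ is linear. The minimum of $\|a-G(a)\|_1$ on this polytope is the value of a linear program of polynomial size. It is therefore zero or greater than $2/M$, for a computable integer $M$ with polynomially many bits. So from a rational $a\in\Delta_3$ with $\|a-G(a)\|_1\le2/M$, one linear program yields a fixed point.

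For $a\in\mathbf R^3_+$, define
$$d=M\,(a-G(a))^+,\qquad t=(|a|-|d|)^+,\qquad h_i=d_i+\min(a_i,t),$$
$$R_i(a)=\min\Big(\sum_{j\le i}h_j,\ |a|\Big)-\min\Big(\sum_{j<i}h_j,\ |a|\Big).$$
Since $t\le|a|$, we have $|h|\ge|d|+t\ge|a|$. Hence $|R(a)|=|a|$ and $0\le R(a)\le h$. If $a_i=0$, then $h_i=0$ and so $R_i(a)=0$.

The coordinates of $a-G(a)$ sum to zero, so $d$ has a zero coordinate. If $R(a)$ is strictly positive, it follows that $t>0$. Then $\|a-G(a)\|_1=2|d|/M<2|a|/M$, and $a/|a|$ yields a fixed point.

To compute $g(w)$, go through all triples of coordinates in a fixed order, replacing the current values of each triple by their image under $R$. The sum is preserved and zero coordinates stay zero, which gives (a). If three coordinates are positive at the end, then they were positive just after their triple was processed. This gives (b). □

Fix a small rational $\tau>0$, with $\tau\le1/(10n)$. For each agent $i$, let $i'<i''$ be the two smallest indices other than $i$. The *main goods* are the $2n$ pairs $(i,i')$ and $(i,i'')$, viewed as off-diagonal entries of an $n\times n$ matrix. For $\pi\in\Delta_{2n}$, let $\rho(\pi),\chi(\pi)\in\Delta_n$ be its row sums and column sums. As there are no diagonal entries,
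$$\chi_i(\pi)\le1-\rho_i(\pi). \tag{2}$$

Define a circuit $f:\Delta_n\to\Delta_{2n}$ by
$$f_{(i,i'')}=\min(g_i,\ g_{i'}/\tau),\qquad f_{(i,i')}=g_i-f_{(i,i'')}.$$
Then $\rho(f(w))=g(w)$.

LEMMA 3.3. *If $g(w)$ has at most two positive coordinates, then $\|\rho(f(w))-\chi(f(w))\|_\infty\ge1-2\tau$.*

PROOF. If some $g_i\ge1-\tau$, use (2). Otherwise the support is a pair $\{i,j\}$, and $g_i,g_j>\tau$. Let $k$ be the smallest index outside this pair. If $i'\ne j$, then $i'=k$ and $g_{i'}=0$. If $i'=j$, then $i''=k$ and $g_{i'}/\tau>1$. Either way, all of row $i$ lies in column $k$, and the same holds for row $j$. Thus $\chi_k=1$ and $\rho_k=0$. □

### 3.3. Two economies

*States.* Let the circuit for $f$ have $N$ gates, with coefficients bounded in absolute value by $A\ge1$. Let $o(s)$ be the output gate for main good $s$. Write $\hat z(w)$ for the gate values at input $w$, and $\hat z'_k(w)=\hat z_k(w)-L_k(w,\hat z(w))\ge0$ for the slacks.

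Choose $\Lambda\ge1$ such that, on $\Delta_n$, we have $|\hat z|+|\hat z'|\le\Lambda$ and $\hat z$ is $\Lambda$-Lipschitz in the $1$-norm. Induction over the gates gives such a $\Lambda$ with polynomially many bits. The maps $f$ and $g$ are then also $\Lambda$-Lipschitz. Moving the mass $w_i$ to another coordinate makes $g_i$ vanish, so $g(w)\le2\Lambda w$.

A *state* is a point $q=(w,\pi,z,z')$ of the polytope
$$Q=\{\,w\in\Delta_n,\ \ \pi\in\Delta_{2n},\ \ \rho(\pi)\le2\Lambda w,\ \ z,z'\in\mathbf R^N_+,\ \ |z|+|z'|\le\Lambda\,\}.$$
Substituting $w-\rho(\pi)/(2\Lambda)$ for $w$ turns $Q$ into a product of three simplices. So $Q$ has $2n^2(2N+1)$ vertices, and they are easy to list.

The *correct state* at $w$ is $\hat q(w)=(w,f(w),\hat z(w),\hat z'(w))\in Q$. The *residual* $r(q)$ is the vector with coordinates
$$r_k=z_k-z'_k-L_k(w,z)\ \text{ for gates }k,\qquad r_s=\pi_s-z_{o(s)}\ \text{ for main goods }s.$$
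It is linear in $q$ and vanishes at correct states.

*Prices.* Let $\psi_i(q)=(q,0,\dots,0,r(q),0,\dots,0)\in\mathbf R^D$, where $q$ is followed by $n$ blocks and the residual occupies the $i$th. Add two *auxiliary goods* for each of these $D$ coordinates, so that $l=2n+2D$.

Define an affine map $P_i:Q\to\Delta_l$ as follows. Main good $s$ has price $(1-\tau)\pi_s$. The $k$th pair of auxiliary goods has prices
$$\frac{\tau}{2D}\pm\frac{\psi_i(q)_k}{2\Gamma},$$
where $\Gamma\ge1$ is large enough to make them nonnegative on $Q$. For all $q,\tilde q\in Q$,
$$\|q-\tilde q\|_1\le\Gamma\|P_i(q)-P_j(\tilde q)\|_1,\qquad\text{and, if }i\ne j,\quad\|r(q)\|_1\le\Gamma\|P_i(q)-P_j(\tilde q)\|_1. \tag{3}$$
Thus any two agents can agree on prices only if the residual vanishes. At a correct state, all the $P_i$ agree.

*Parameters.* Put
$$\beta=\frac1{8A},\qquad\mu=\frac{\beta^N}2,\qquad\kappa=\frac{\tau^2}{4\Lambda^2},\qquad\eta=\frac{\tau}{32n\Gamma},\qquad\zeta=\frac{\eta\kappa\mu\tau^2}4 .$$
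All have polynomially many bits. For a sign $\sigma\in\{+1,-1\}$, let
$$H(q)=\sum_{k=1}^N\beta^kz_k\in[0,\Lambda],\qquad S_i(q)=\sigma w_i-\kappa H(q).$$
Then $|S_i|\le2$, and $S_i$ is $1$-Lipschitz in the $1$-norm. For $x\in\mathbf R^l$, define
$$U_i(x)=\min\Big\{\min_{q\text{ a vertex of }Q}\frac{P_i(q)\cdot x}{1+\eta S_i(q)},\ \ 2\min_sx_s\Big\}.$$
The coefficients of each linear piece of $U_i$ are nonnegative and have sum in $[4/5,2]$.

Let $\mathbf 1_i^{\rm row}$ and $\mathbf 1_i^{\rm col}$ be the bundles containing one unit of each main good in row $i$ and in column $i$, respectively. Let $\gamma_i=\mathbf 1_i^{\rm row}+\tau\mathbf 1$.

*The economy $\mathcal E^+$.* Take $\sigma=+1$, and let
$$u_i(x)=\min\Big\{\min_s\frac{x_s}{\gamma_{is}},\ \ 1+\frac14U_i(x-\gamma_i)\Big\},\qquad\omega_i=\mathbf 1_i^{\rm col}+\frac{(n+1)\tau}n\mathbf 1 .$$
Here $\gamma_i$ is a subsistence bundle, and $\omega=\sum_i\gamma_i+\tau\mathbf 1$. Since $\gamma_i\le2\cdot\mathbf 1$, each piece $a$ of $U_i$ satisfies $a\cdot\gamma_i\le4$. So the intercepts of $u_i$ are nonnegative, and this is a PLC economy.

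*The economy $\mathcal E^-$.* Take $\sigma=-1$ and $u_i=U_i$. Agent $i$ owns $\mathbf 1_i^{\rm row}$ and $1/n$ units of each auxiliary good, so $\omega=\mathbf 1$. This is a homothetic PLC economy. It is used in Section 5, but we analyze the two economies together.

### 3.4. Three lemmas

The first lemma says that a state with a small residual and a small value of $H$ evaluates the circuit almost correctly.

LEMMA 3.4. *For $q=(w,\pi,z,z')\in Q$ and $\bar w\in\Delta_n$,*
$$\mu\|\pi-f(\bar w)\|_1\le H(q)-H(\hat q(\bar w))+\|r(q)\|_1+2\Lambda\|w-\bar w\|_1 .$$

PROOF. Let $h_k=z_k-\hat z_k(w)$. Since $z_k,z'_k\ge0$, we have $z_k\ge L_k(w,z)^+-|r_k|$. Hence $(-h_k)^+\le|r_k|+A\sum_{j<k}|h_j|$, and
$$|h_k|\le h_k+2|r_k|+2A\sum_{j<k}|h_j|.$$
Multiply by $\beta^k$ and sum. As $2A\beta/(1-\beta)\le1/2$, we get
$$\frac12\sum_k\beta^k|h_k|\le H(q)-H(\hat q(w))+\sum_k|r_k|.$$
Also $\|\pi-f(w)\|_1\le\sum_k|h_k|+\sum_s|r_s|$. This proves the claim for $\bar w=w$. Replacing $w$ by $\bar w$ changes each of $f(w)$ and $H(\hat q(w))$ by at most $\Lambda\|w-\bar w\|_1$. □

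The second lemma describes the unit cost $E_i(p)=\min\{p\cdot x:U_i(x)\ge1\}$.

LEMMA 3.5. *For every $q\in Q$, $E_i(P_i(q))\ge1+\eta S_i(q)$. For every $p\in\Delta_l$, there is $q\in Q$ with*
$$E_i(p)\le1+\eta S_i(q)-\tfrac18\|p-P_i(q)\|_1 .$$

PROOF. Since $P_i$ and $S_i$ are affine, linear programming duality gives
$$E_i(p)=\max\Big\{\theta\,(1+\eta S_i(q))+\frac{1-\theta}2\ :\ \theta\in[0,1],\ q\in Q,\ \theta P_i(q)\le p\Big\}.$$
Taking $\theta=1$ proves the first claim. For feasible $(\theta,q)$, the objective is at most $1+\eta S_i(q)-(1-\theta)/4$, and $\|p-P_i(q)\|_1\le2(1-\theta)$. This proves the second. □

Fix an allocation $x$ in either economy. For $p\in\Delta_l$, let
$$\Phi(p)=\sum_j\min\{p\cdot x':u_j(x')\ge u_j(x_j)\}-p\cdot\omega .$$
Always $\Phi\le0$, and $\Phi(p)=0$ if $(p,x)$ is an equilibrium with transfers. We say that $p$ *nearly supports* $x$ if $\Phi(p)\ge-\zeta$.

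To compute $\Phi$ in $\mathcal E^+$, consider the set of bundles $x'\ge0$ with $u_j(x')\ge t$.

- For $0\le t\le1$, it is $\{x'\ge t\gamma_j\}$, because this inequality implies $U_j(x'-\gamma_j)\ge-4(1-t)$.
- For $t\ge1$, it is $\{U_j(x'-\gamma_j)\ge4(t-1)\}$, because this inequality implies $x'-\gamma_j\ge2(t-1)\mathbf 1\ge(t-1)\gamma_j$.

It follows that, in both economies,
$$\Phi(p)=\sum_jv_jE_j(p)-\sum_jm_j\,p\cdot\gamma_j-\tau_0 . \tag{4}$$
In $\mathcal E^+$ we have $v_j=4(u_j(x_j)-1)^+$, $m_j=(1-u_j(x_j))^+$ and $\tau_0=\tau$. In $\mathcal E^-$ we have $v_j=u_j(x_j)$, $m_j=0$ and $\tau_0=1$.

Suppose that $p$ nearly supports $x$. Since $E_j\le5/4$ and $\zeta\le\tau/4$, equation (4) gives $|v|\ge\tau/2$. Define
$$\nu=v/|v|\in\Delta_n,\qquad W=\{\,j:\ \sigma\nu_j\le\max_k\sigma\nu_k-\tau\,\}.$$
Every agent with $m_j>0$ lies in $W$, because then $\sigma=+1$ and $\nu_j=0$. Call agent $i$ *dominant* if $\nu_j<\tau$ for all $j\ne i$.

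The reduction decodes prices as follows. Given a rational $\tilde p$ with $\|\tilde p-p\|_1\le\zeta$, it minimizes $\|\tilde p-P_k(\tilde q)\|_1$ over agents $k$ and states $\tilde q$, by solving $n$ linear programs. Let $\tilde w$ be the first component of the minimizing state.

LEMMA 3.6. *If $p$ nearly supports $x$, then there is $\pi\in\Delta_{2n}$ such that*

(a) $\|p-(\pi,0)\|_1\le3\tau$, *where the zero block corresponds to the auxiliary goods;*

(b) $\sum_{j\in W}\rho_j(\pi)\le\tau$;

(c) *either some agent is dominant, or $\|\pi-f(\tilde w)\|_1\le\tau$.*

PROOF. Let $q^j$ be the state that Lemma 3.5 provides for agent $j$ at $p$. Put $d_j=\|p-P_j(q^j)\|_1$ and $d=\sum_j\nu_jd_j$. Choose $i$ with $\nu_i$ largest, so that $d_i\le nd$, and write $q=q^i=(w,\pi,z,z')$.

By (3), $S_j(q^j)\le S_j(q)+\Gamma(d_i+d_j)$. Since $\eta\Gamma(n+1)\le1/16$,
$$\sum_j\nu_jE_j(p)\le1+\eta\big(\sigma\,\nu\cdot w-\kappa H(q)\big)-\frac d{16}. \tag{5}$$

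Obtain $\bar w$ from $w$ by moving all the mass on $W$ to an index that maximizes $\sigma\nu_k$. Then
$$\|w-\bar w\|_1=2w(W),\qquad\sigma\,\nu\cdot\bar w\ge\sigma\,\nu\cdot w+\tau\,w(W).$$
Let $\bar p$ be the common value of the $P_j(\hat q(\bar w))$. For $j\in W$, Lemma 3.2(a) gives $g_j(\bar w)=0$, so $\bar p\cdot\gamma_j=\tau\le p\cdot\gamma_j$. Now $\Phi(\bar p)\le0\le\Phi(p)+\zeta$. Using Lemma 3.5, equation (4) and $|v|\ge\tau/2$, we obtain
$$1+\eta\big(\sigma\,\nu\cdot\bar w-\kappa H(\hat q(\bar w))\big)\le\sum_j\nu_jE_j(\bar p)\le\sum_j\nu_jE_j(p)+\frac{2\zeta}\tau .$$
Combining this with (5) and dividing by $\eta$ gives
$$\tau\,w(W)+\kappa\big(H(q)-H(\hat q(\bar w))\big)+\frac{2n\Gamma d}\tau\le\frac{\kappa\mu\tau}2. \tag{6}$$

The middle term is at least $-\kappa\Lambda$. So each of the other two terms on the left is at most $2\kappa\Lambda=\tau^2/(2\Lambda)$. In particular $d_i\le nd\le\tau$. Since $\|P_i(q)-(\pi,0)\|_1=2\tau$, this proves (a). Also $w(W)\le\tau/(2\Lambda)$, and $\rho(\pi)\le2\Lambda w$ on $Q$. This proves (b).

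Suppose that no agent is dominant, so $\nu_i\ge\nu_j\ge\tau$ for some $j\ne i$. By (3), $\|r(q)\|_1\le\Gamma(d_i+d_j)\le\Gamma d/\tau$. Insert Lemma 3.4 into (6), and use $\kappa\le1$ and $2\kappa\Lambda\le\tau/4$. The result is
$$\kappa\mu\|\pi-f(\bar w)\|_1+\frac\tau4\|w-\bar w\|_1+\frac{n\Gamma d}\tau\le\frac{\kappa\mu\tau}2 .$$
Hence $\|\pi-f(\bar w)\|_1\le\tau/2$, $\|w-\bar w\|_1\le2\kappa$ and $\Gamma d_i\le\kappa$. By (3) and the choice of $\tilde q$, we have $\|\tilde w-w\|_1\le2\Gamma(d_i+\zeta)\le4\kappa$. Therefore $\|f(\tilde w)-f(\bar w)\|_1\le6\kappa\Lambda\le\tau/2$, which proves (c). □

### 3.5. Completing the proof

If $g(\tilde w)$ has three positive coordinates, Lemma 3.2 produces a fixed point of $F$. Otherwise we say that *decoding fails*. The shares $c$, $y$ and $T$ are defined for a nearly supported allocation by the formulas of Section 2.3.

PROPOSITION 3.7. *Suppose that $p$ nearly supports $x$ in $\mathcal E^+$ and decoding fails. Then*

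(a) $\|T\|_\infty\ge1-O(n\tau)$;

(b) $c_i+c_j\ge1-O(n\tau)$ *for some $i\ne j$.*

PROOF. Take $\pi$ from Lemma 3.6. Part (a) of that lemma gives $p\cdot\omega=1+O(n\tau)$ and $\|y-\chi(\pi)\|_1=O(n\tau)$.

For $j\notin W$ we have $m_j=0$, so $x_j\ge\gamma_j\ge\mathbf 1_j^{\rm row}$. Parts (a) and (b) of the lemma then give $\sum_j(\rho_j(\pi)-p\cdot x_j)^+\le4\tau$. As $\sum_jp\cdot x_j=1+O(n\tau)$, it follows that $\|c-\rho(\pi)\|_1=O(n\tau)$.

If $i$ is dominant, all other agents lie in $W$. So $\rho_i(\pi)\ge1-\tau$, and $\chi_i(\pi)\le\tau$ by (2). Both claims follow.

Otherwise $\|\pi-f(\tilde w)\|_1\le\tau$. Then (a) follows from Lemma 3.3, and (b) holds because $\rho(f(\tilde w))=g(\tilde w)$ has at most two positive coordinates. □

Given $\varepsilon<1$, choose $\tau$ so that the bound in (a) exceeds $\varepsilon$. Decoding then succeeds at every Walrasian $\varepsilon$-equilibrium of $\mathcal E^+$. This proves Theorem 2.1.

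## 4. AN EXTENSION TO SMOOTH UTILITIES

Echenique and Wierman assume concave, $C^1$, strictly monotonic utilities that satisfy the boundary condition and take values in $[0,1]$ on allocations. We read differentiability and strict monotonicity as applying on the interior of the orthant, as they do for Cobb–Douglas utilities. For $l\ge2$, strict monotonicity on the boundary would contradict continuity and the boundary condition.

Let $\operatorname{gm}(x)=(\prod_sx_s)^{1/l}$ and $\xi=\zeta/(45n)$. In either of our economies, replace $u_i$ by $\tilde u_i/12$, where
$$\tilde u_i(x)=\max_{0\le x'\le x}\Big(\sqrt{u_i(x')}+\xi\sqrt{\operatorname{gm}(x-x')}\Big)^2 .$$
This function has a description of polynomial size, and convex programming evaluates it to any precision in polynomial time.

THEOREM 4.1. *The new utilities satisfy the assumptions just listed, and are homogeneous of degree one in the case of $\mathcal E^-$. If $(p,x)$ is an equilibrium with transfers for them, with $p\in\Delta_l$, then $p$ nearly supports $x$ in the original economy. Consequently, the lower bounds of Theorems 2.1 and 2.2 hold for such utilities, even if one asks only for the prices, to polynomially many bits.*

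PROOF. The function $(a,b)\mapsto(\sqrt a+\xi\sqrt b)^2$ is concave and nondecreasing. So the maximand is jointly concave in $(x,x')$, and $\tilde u_i$ is concave. It is continuous, zero on the boundary, positive in the interior, and homogeneous if $u_i$ is.

Let $x$ be strictly positive, let $x'$ attain the maximum, and let $a$ be a supergradient of $\sqrt{\tilde u_i}$ at $x$. For every $h\ge0$,
$$\sqrt{u_i(x')}+\xi\sqrt{\operatorname{gm}(h)}\le\sqrt{\tilde u_i(x'+h)}\le\sqrt{\tilde u_i(x)}+a\cdot(x'+h-x).$$
So $a$ is a supergradient of $\xi\sqrt{\operatorname{gm}}$ at $x-x'$. That function has infinite slope in the direction $\mathbf 1$ at every boundary point. Hence $x-x'$ is interior, and $a$ is uniquely determined and strictly positive. A concave function with a unique supergradient at each point of an open set is $C^1$ there [Rockafellar 1970, Theorems 25.1 and 25.5]. Thus $\tilde u_i$ is $C^1$ and strictly monotonic on the interior.

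We have $\tilde u_i\ge u_i$ everywhere. On bundles below $\omega\le2\cdot\mathbf 1$, we have $u_i\le4$ and $\operatorname{gm}\le2$, so $\tilde u_i\le u_i+8\xi\le12$.

Now let $(p,x)$ be an equilibrium with transfers for the new utilities, and suppose that $u_i(x')\ge u_i(x_i)$. The coefficients of each piece of $u_i$ sum to at least $1/5$, so
$$\tilde u_i(x'+45\xi\mathbf 1)\ge u_i(x_i)+9\xi>\tilde u_i(x_i).$$
By (1), $p\cdot x'>p\cdot x_i-45\xi$. Summing over agents gives $\Phi(p)\ge-\zeta$.

Our lower bounds rest on Propositions 3.7 and 5.3. These use only near support and a rational vector within $\zeta$ of $p$, which gives the last claim. □

The choice of normalization does not rescue the asserted approximation scheme. In the smoothed $\mathcal E^-$, the Negishi multipliers for $\lambda\in\Delta_n$ value $\omega$ at the maximal weighted welfare, by homogeneity. This is at least $\max_i\lambda_i\tilde u_i(\omega)/12\ge1/(15n)$. For $n=3$, transfers below $1/200$ on that scale are therefore below $1/4$ on ours, and achieving this is PPAD-hard.

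## 5. APPLICATIONS TO ENDOWMENT CLASSES AND FISHER EQUILIBRIA

We now prove Theorem 2.2. For both algorithms, we first find a point with an exponentially small duality gap and then round it. For both lower bounds, we use the economies of Section 3.

### 5.1. Rounding and symmetric norms

Given a PLC economy, define the polytopes
$$X=\{(x,v):\ x\text{ is an allocation},\ \ 0\le v_i\le a_{ik}\cdot x_i+b_{ik}\ \text{ for all }i,k\},$$
$$Y=\Big\{(p,\theta):\ p\cdot\omega=1,\ \ \theta\ge0,\ \ \sum_k\theta_{ik}a_{ik}\le p\ \text{ for all }i\Big\}.$$
Write $\lambda_i=\sum_k\theta_{ik}$. The *gap* of a point of $X\times Y$ is
$$1+\sum_{i,k}\theta_{ik}b_{ik}-\sum_i\lambda_iv_i=\sum_i\Big(p-\sum_k\theta_{ik}a_{ik}\Big)\cdot x_i+\sum_{i,k}\theta_{ik}\,(a_{ik}\cdot x_i+b_{ik}-v_i). \tag{7}$$

Every bundle of utility at least $v_i$ costs at least $\lambda_iv_i-\sum_k\theta_{ik}b_{ik}$. If the gap is zero, then $x_i$ attains this bound, so $(p,x)$ is an equilibrium with transfers by Section 2.3.

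Conversely, by duality, every equilibrium with transfers extends to a point of gap zero. By (7), that point lies in a product of faces of $X$ and $Y$ on which the gap vanishes. Approximating a Walrasian equilibrium within this product gives the rational $\varepsilon$-equilibria promised in Section 2.3.

LEMMA 5.1. *Given a PLC economy and $\delta>0$, one can compute $\delta_0>0$, with polynomially many bits, for which the following holds. From a rational point of $X\times Y$ with gap at most $\delta_0$, one can find in polynomial time an equilibrium with transfers whose shares $c_i$ and $y_i$ are within $\delta$ of $p\cdot x_i$ and $p\cdot\omega_i$.*

PROOF. The right side of (7) is a sum of polynomially many products, say $m$. Each multiplies the slack of an inequality of $X$ by the slack of an inequality of $Y$. In each product, select a factor that is at most $\sqrt{\delta_0}$.

The selected slacks of $X$ sum to a nonnegative affine function on $X$. Its value at a vertex is zero or at least $2^{-L}$, for a polynomially bounded $L$ that does not depend on the selection. Write the given point as a convex combination of vertices. The vertices with positive value have total weight at most $2^Lm\sqrt{\delta_0}$. For small $\delta_0$, the face on which the selected slacks vanish is therefore nonempty, and lies within $2^Lm\sqrt{\delta_0}\operatorname{diam}X$ of the point.

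The same holds for $Y$. Linear programming finds nearest points of the two faces in the sup norm, and these have gap zero. □

We also need two facts about a symmetric norm, for $n\ge3$. First, the convex hull of the permutations of $t^*$ is
$$\mathcal T=\Big\{\tfrac1n\mathbf 1-y:\ y\in\Delta_n,\ y\le\tfrac12\mathbf 1\Big\}.$$
It contains every zero-sum vector of sup norm at most $1/(2n)$. Hence, for a zero-sum vector $T$,
$$\operatorname{dist}_\infty(T,\mathcal T)\le\delta\ \Rightarrow\ \|T\|\le(1+2n\delta)\|t^*\|. \tag{8}$$

Second, averaging a zero-sum vector $T$ over the permutations that preserve a pair $\{i,j\}$ produces a multiple of a permutation of $t^*$. Averaging does not increase the norm, so
$$\|T\|\ge\frac{|T_i+T_j|}{1-2/n}\,\|t^*\|. \tag{9}$$

### 5.2. Homothetic utilities and endowment classes

An economy has *$K$ endowment classes* if its agents are partitioned into $K$ groups, and each agent $i$ in group $k$ owns a fraction $\alpha_i$ of the group's total endowment $\omega^k$. Every economy with $n$ agents has $n$ endowment classes.

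THEOREM 5.2. *Consider homothetic PLC economies with $K\ge2$ endowment classes. In time polynomial in $\log(1/\delta)$ and the size of the economy, one can find an equilibrium with transfers in which*
$$c_i\ge(1-\delta)\frac2K\,y_i\qquad\text{for every agent }i.$$
*For fixed $K\ge3$, guaranteeing any fixed factor in $(2/K,1)$ is PPAD-hard.*

The algorithm collapses the simplex of class incomes onto the star that joins its center to its vertices. For $\bar y\in\Delta_K$ with largest coordinate $\bar y_k$, let
$$t=(2\bar y_k-1)^+,\qquad\varphi(\bar y)=te_k+\frac{1-t}K\mathbf 1 .$$
Equivalently, $\varphi(\bar y)=\frac1K\mathbf 1+\sum_k(2\bar y_k-1)^+(e_k-\frac1K\mathbf 1)$, so $\varphi$ is Lipschitz. We can write $\bar y=te_k+(1-t)y'$ with $y'\in\Delta_K$ and $y'\le\frac12\mathbf 1$. Therefore
$$\varphi(\bar y)\ge\frac2K\,\bar y,\qquad\varphi(\bar y)-\bar y=(1-t)\Big(\frac1K\mathbf 1-y'\Big). \tag{10}$$

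*The algorithm.* For budgets $B\in\Delta_n$ and a tolerance $\delta_1\ge0$, let $Z(B,\delta_1)$ be the set of points of $X\times Y$ with $\lambda_iv_i\ge B_i-\delta_1$ for all $i$. This set is convex. On it, the gap is at most $n\delta_1$, and $p\cdot x_i\ge\lambda_iv_i\ge B_i-\delta_1$.

The argument of [Eisenberg 1961] shows that $Z(B,0)$ is nonempty. Indeed, let $(x^*,v^*)$ maximize $\sum_{B_i>0}B_i\log v_i$ on $X$. It also maximizes the linear function $\sum_{B_i>0}(B_i/v_i^*)v_i$, with value $1$. Duality then gives $(p,\theta)\in Y$ with $\lambda_iv_i^*\ge B_i$.

So we can find a rational point of $Z(B,\delta_1)$ by maximizing the concave function $\min_i(\sqrt{\lambda_iv_i}-\sqrt{B_i})$ over $X\times Y$ to within $\delta_1/2$. The ellipsoid method does this in time polynomial in the input size and $\log(1/\delta_1)$ [Grötschel et al. 1988].

For class budgets $C\in\Delta_K$, give agent $i$ of class $k$ the budget $B_i(C)=(1-\delta)\alpha_iC_k+\delta/n$. To *solve at $C$* is to find a point of $Z(B(C),\delta_1)$. Its class incomes are $\bar y_k=p\cdot\omega^k$. Proceed as follows.

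(1) Solve at $C=\frac1K\mathbf 1$. If every $\bar y_k\le1/2$, go to step (4).

(2) Otherwise, fix the class $k$ with $\bar y_k>1/2$, and let $C(t)=te_k+\frac{1-t}K\mathbf 1$. The quantity $2\bar y_k-1-t$ is positive for the solution at $t=0$, and nonpositive for any solution at $t=1$. Bisect, keeping one solution of each kind, until their parameters differ by at most $\delta_1$.

(3) Take the convex combination of these two solutions, and of their parameters, for which $2\bar y_k-1-t=0$. It lies in $Z(B(C(t)),2\delta_1)$, since both solutions do, and $C(t)=\varphi(\bar y)$.

(4) Round the current point using Lemma 5.1.

Before step (4), the point lies in $Z(B(\varphi(\bar y)),2\delta_1)$, where $\bar y$ is its own vector of class incomes. Choose the rounding error and $\delta_1$ small enough for Lemma 5.1 to apply and for the term $\delta/n$ to absorb all errors. Polynomially many bits suffice. The output, with its own class incomes $\bar y$, then satisfies
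$$c_i\ge(1-\delta)\,\alpha_i\,\varphi_k(\bar y)\qquad\text{for every }i\text{ in class }k.$$
Since $y_i=\alpha_i\bar y_k$, the guarantee of Theorem 5.2 follows from (10).

When every agent is her own class, we get $c\ge(1-\delta)\varphi(y)$, and so $\|c-\varphi(y)\|_\infty\le\delta$. By (10), $\varphi(y)-y\in\mathcal T$. Replacing $\delta$ by $\delta/(2n)$ and using (8) proves Theorem 2.2(1) for homothetic economies.

*The lower bound.* We use the economy $\mathcal E^-$.

PROPOSITION 5.3. *Suppose that $p$ nearly supports $x$ in $\mathcal E^-$ and decoding fails. Then $|T_i+T_j|\ge1-2/n-O(n\tau)$ for some $i\ne j$.*

PROOF. Take $\pi$ from Lemma 3.6, so that $\|y-\rho(\pi)\|_1\le3\tau$. Evaluating $\Phi\le0$ at the prices of any correct state gives $(1-2\eta)|v|\le1$. The numbers $c_j-v_jE_j(p)$ are nonnegative and sum to at most $\zeta$. Hence, for every $j$,
$$c_j\le\frac{1+2\eta}{1-2\eta}\,\nu_j+\zeta\le\nu_j+\tau .$$

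Suppose that $i$ is dominant. Then $c_i\ge1-2n\tau$. Since $\sigma=-1$, we also have $i\in W$, so $y_i\le4\tau$. Thus $T_i\ge1-O(n\tau)$. Some $j\ne i$ has $T_j\ge-T_i/(n-1)$, and $1/(n-1)\le2/n$. The claim follows.

Suppose that no agent is dominant. Let $I_0$ consist of the agents in the support of $g(\tilde w)$ who are not in $W$. It has at most two members, each with $\nu_j<\min_k\nu_k+\tau$. By Lemma 3.6, $y(I_0)\ge1-5\tau$. If $I_0$ has only one member, add the remaining agent with the smallest $\nu_j$. Call the resulting pair $I$.

The two smallest coordinates of $\nu$ sum to at most $2/n$, so $\nu(I)\le2/n+2\tau$. Therefore $T(I)\le2/n-1+9\tau$. □

For small $\tau$, Proposition 5.3 and (9) show that decoding succeeds whenever $\|T\|\le(1-\delta)\|t^*\|$. This proves Theorem 2.2(2) for homothetic economies.

Finally, if $c\ge\varrho y$, then $\frac12\|T\|_1\le1-\varrho$. Taking $n=K$ gives the lower bound of Theorem 5.2.

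### 5.3. Equal endowments and Fisher equilibria

An economy with equal endowments is a Fisher market with equal budgets. Here the optimal algorithm serves two agents and ignores the rest. It uses the familiar bisection on a single welfare weight.

LEMMA 5.4. *A Walrasian $\delta$-equilibrium of a PLC economy with two agents can be found in time polynomial in $\log(1/\delta)$ and the size of the economy.*

PROOF. For $t\in[0,1]$, solve the linear program that maximizes $tv_1+(1-t)v_2$ over allocations, subject to $v_i\le a_{ik}\cdot x_i+b_{ik}$. Take $v_i=u_i(x_i)$. An optimal dual solution $(\hat p,\hat\theta)$ has $\hat p\cdot\omega\ge a_0/2$, where $a_0=\min_{i,k}a_{ik}\cdot\omega>0$. Dividing it by $\hat p\cdot\omega$ gives a point of $X\times Y$ with gap zero.

At $t=0$ we may give everything to the second agent, so that $T_1\le0$. Likewise, we may take $T_1\ge0$ at $t=1$. Bisection gives solutions at exponentially close $t$ and $t'$, with $T_1\le0$ at one and $T_1\ge0$ at the other.

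Pair the dual solution at $t$ with the primal solution $(x',v')$ at $t'$. By optimality of $v'$ at $t'$, the gap is
$$\frac{(t,1-t)\cdot(v-v')}{\hat p\cdot\omega}\le\frac{2\,|t-t'|\,(u_1(\omega)+u_2(\omega))}{a_0}.$$
The same bound holds with the roles reversed. The gap is affine on $X$ and on $Y$ separately, so the bound holds along the whole segment between the two solutions.

On that segment, $p\cdot(x_1-\omega_1)$ is a quadratic polynomial with a root. A second bisection makes it smaller than $\delta/2$ in absolute value. Now apply Lemma 5.1 with accuracy $\delta/4$. □

Given $n$ agents with equal endowments, apply Lemma 5.4 to the first two, endowing each with $\omega/2$. Give every other agent the zero bundle, which satisfies (1) by the boundary condition. Then $\|T+t^*\|_\infty\le\delta$. Applying (8) to $-T$, with $\delta/(2n)$ in place of $\delta$, proves Theorem 2.2(1).

For the lower bound, divide the total endowment of $\mathcal E^+$ equally. Near support, decoding and the shares $c$ depend on endowments only through $\omega$, so Proposition 3.7(b) still holds. If decoding fails, then $T_i+T_j\ge1-2/n-O(n\tau)$ for some pair. With (9), this completes the proof of Theorem 2.2.

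## 6. CONCLUDING REMARKS

When optimization must be exact, PLC economies with two agents are easy, and those with three admit no nontrivial constant bound on transfers unless PPAD $=$ FP. Homotheticity and equal endowments together make the problem convex. Either one alone permits exactly what a one-dimensional search can achieve.

The lower bounds use tastes that differ by exponentially small amounts. They tolerate exponentially small errors in optimization, but we do not claim them for inverse-polynomial errors, which is the regime of [Garg et al. 2022]. In particular, they do not contradict the statement in [Echenique and Wierman 2012] about approximately optimal bundles. They show that, with few agents, the choice of which equilibrium condition to relax can decide whether approximation is possible at all.

One natural question remains in the homothetic case. An economy with $K$ endowment classes has an endowment matrix of rank at most $K$, but the converse fails. We do not know whether the guarantee $2/K$ survives under the rank condition alone.
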